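# Tight Inapproximability of Dynamic Flows with a Single Capacity Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic flow, crossing an edge takes time. Bläsius, Feilhauer and Westenfelder showed that, with a finite time horizon and no storage at vertices, one capacity change makes the maximum dynamic flow problem weakly NP-hard. We determine how far this hardness extends to approximation.

Consider integer data with time horizon $T$, largest capacity $U$, $m$ edges and encoding length $n$. For every fixed $\varepsilon\in(0,1)$, one capacity change makes it NP-hard to distinguish flow value $T$ from flow value at most $T^\varepsilon$. This holds even for series-parallel networks with $U=T$ and $m=O(\log T)$, and also for one change of transit time. For a capacity change the exponent is optimal, since the best single path achieves the ratio $(m+1)\min\{T,U\}$. For acyclic networks with one capacity change, the best ratio attainable in polynomial time is $2^{\Theta(\sqrt n)}$ unless $\mathrm P=\mathrm{NP}$. Large capacities are necessary for these bounds: if the capacities are all non-increasing or all non-decreasing in time, the value can be approximated within $1+\varepsilon$ in time polynomial in $n$, $U$ and $1/\varepsilon$.

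## 1 Introduction

Dynamic flows describe transport through networks whose edges have both a capacity and a transit time. As long as the network stays the same, a maximum dynamic flow can be found in polynomial time [9]. If capacities change, the complexity depends on whether flow may wait at vertices. With unlimited storage, piecewise constant capacities can be handled in polynomial time [13]; see Chawla and Sheridan [4] for an overview. Without storage, Bläsius, Feilhauer and Westenfelder [3] proved that a single change causes weak NP-hardness. They also showed that it can force optimal flows and cuts to change exponentially often.

Weak NP-hardness often leaves room for approximation. Fleischer and Skutella [7] obtained approximation schemes for several NP-hard dynamic flow problems by coarsening time and slightly extending the time horizon. The reduction in [3] does not exclude such a scheme, as it separates flow values whose ratio is exponentially close to $1$.

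For unrestricted changes, no approximation is possible unless $\mathrm P=\mathrm{NP}$, because it is NP-hard to decide whether any flow reaches the target. This follows from work of Zeitz [16], as noted in [4]. Indeed, one closing and one opening edge can prescribe the exact transit time of a path, which encodes subset sum. This argument fails for a single change, where a shortest path computation decides whether the flow value is positive.

In this paper we settle the approximability for one capacity change, finite time horizon and no storage, up to an arbitrarily small error in the exponent. We prove that the ratios $T^{1-\varepsilon}$ and $U^{1-\varepsilon}$ are NP-hard to achieve, even in series-parallel networks. The bound concerns the flow value alone, so it does not depend on how flows or cuts are encoded. It persists if the time horizon may be exceeded arbitrarily, if all transit times are nearly equal, or if a transit time changes in place of a capacity. In terms of the encoding length $n$, we obtain the factor $2^{\Omega(\sqrt n)}$ for acyclic networks and $2^{n^{1-\varepsilon}}$ for general networks.

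We then show that, for one capacity change, these bounds are essentially matched by sending all flow along one path. We also give an approximation scheme for polynomially bounded integer capacities. It allows cycles and any number of changes, provided that all changes go in the same direction. The exact problem remains NP-hard for one change and capacities at most $2$.

Our construction starts from the network of [3, Theorem 5], in which a short burst of flow must be spread over many paths to pass a narrow edge. We control the available delays with the set system that Lund and Yannakakis [14] and Feige [6] used for covering problems, and we nest this system in itself. Such recursive gap amplification was used by Halperin and Krauthgamer [11] for group Steiner trees. Couëtoux, Nakache and Vaxès [5] used self-reduction to exclude constant ratios for finding a path with many distinct labels. We need a version in which a good path meets every label exactly once, and we prove it directly.

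## 2 Preliminaries

We use the model of [3]. A *network* is a directed multigraph with source $s$, target $t$ and time horizon $T$. Each edge $e$ has a transit time $\tau_e\ge0$ and a piecewise constant capacity $u_e(\Theta)\geq 0$. A *dynamic flow* specifies a rate $0\le f_e(\Theta)\le u_e(\Theta)$ at which flow enters $e$ at time $\Theta\in[0,T-\tau_e]$. This flow leaves $e$ at time $\Theta+\tau_e$. At every vertex other than $s$ and $t$, it must continue immediately.

We write $\mathrm{OPT}$ for the largest net amount of flow that can reach $t$. It equals the capacity of a minimum dynamic cut [3, Theorem 1]. We may assume that no edge enters $s$ or leaves $t$.

All transit times, capacities, times of change and $T$ are integers encoded in binary. We denote the number of edges by $m$, the largest capacity by $U$ and the encoding length by $n$. An algorithm has *ratio* $\alpha$ if it returns a number in $[\mathrm{OPT}/\alpha,\mathrm{OPT}]$.

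Averaging over unit intervals turns a dynamic flow into a static flow in the time-expanded network, and every such static flow yields a dynamic flow [8]. We use the path form of this correspondence.

A *timed edge* is a pair $(e,\Theta)$ with integer $0\le\Theta<T-\tau_e$ such that $e$ has positive capacity during $[\Theta,\Theta+1)$. In a walk $P=(e_1,\dots,e_k)$, the *offset* of $e_i$ is $o_i=\sum_{j<i}\tau_{e_j}$. A *route* $(P,\Theta)$ consists of an $s$–$t$ walk and a departure time such that all $(e_i,\Theta+o_i)$ are timed edges. A *packing* assigns non-negative weights to routes so that the load of each timed edge, counted with multiplicity, is at most its capacity. Its value is the total weight. By flow decomposition, $\mathrm{OPT}$ is the maximum value of a packing.

*Time reversal* reverses all edges, exchanges $s$ and $t$, and maps $(e,\Theta)$ to $(e,T-1-\tau_e-\Theta)$. It preserves $\mathrm{OPT}$ and exchanges capacity increases with decreases.

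Our reduction starts from *label cover*. An instance has disjoint sets $A$ and $B$ of variables, an alphabet $\Sigma$, and a collection $C$ of constraints. Each constraint $c$ joins some $a\in A$ to some $b\in B$ and carries a map $\pi_c\colon\Sigma\to\Sigma$. Every variable occurs in a constraint. A *labeling* $\lambda\colon A\cup B\to\Sigma$ satisfies $c$ if $\pi_c(\lambda(a))=\lambda(b)$. The instance is *satisfiable* if some labeling satisfies all constraints. It is *$\gamma$-sound* if every labeling satisfies at most a $\gamma$ fraction of them.

**Theorem 1 (PCP theorem and parallel repetition [1, 2, 15]).** *For every $\gamma\in(0,1)$ there is a finite alphabet $\Sigma$ such that it is NP-hard to distinguish satisfiable from $\gamma$-sound label cover instances over $\Sigma$.*

## 3 Hardness of Approximation

We first observe that one capacity change lets a network count the distinct transit times of a graph. We then build a graph in which this number is very large or very small, depending on a label cover instance. Finally, we transfer the result to related settings.

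### 3.1 Counting Transit Times

Let $G$ be a graph with transit times, an *entry* $x$ and an *exit* $y$, in which every cycle has positive transit time. The *counting network* $N(G,T)$ has time horizon $T$ and gives capacity $T$ to all edges of $G$. It has two further edges, both with transit time $0$:

- The edge $(s,x)$ has capacity $T$ during $[0,1)$ and capacity $0$ afterwards.
- The edge $(y,t)$ has capacity $1$.

**Lemma 1.** *The maximum flow value of $N(G,T)$ is the number of distinct transit times below $T$ among the $x$–$y$ walks in $G$.*

*Proof.* Every route departs at time $0$. All routes with transit time $\ell$ therefore share the timed edge $((y,t),\ell)$, which has capacity $1$ and exists only for $\ell<T$. This gives the upper bound.

Conversely, choose one route for each transit time below $T$ and give it weight $1$. There are at most $T$ such routes, none uses a timed edge twice, and they enter $(y,t)$ at different times. Hence they form a packing. ∎

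Suppose that $T=2^d$ and $G$ is a chain of $d$ pairs of parallel edges, with transit times $0$ and $2^j$ for $j=0,\dots,d-1$. Then all $T$ transit times occur. We will construct a graph that contains such a chain if the label cover instance is satisfiable. If the instance is sound, every path will still cross $d$ pairs, but these will involve only few distinct powers of two.

### 3.2 The Labeling Gadget

Fix a label cover instance and let $\Omega=C\times\{0,1\}^\Sigma$. For $a\in A$, $b\in B$ and $\sigma\in\Sigma$, define the non-empty sets

$$
\begin{aligned}
X(a,\sigma)&=\{(c,z)\in\Omega\mid a\text{ occurs in }c,\ z_{\pi_c(\sigma)}=1\},\\
X(b,\sigma)&=\{(c,z)\in\Omega\mid b\text{ occurs in }c,\ z_{\sigma}=0\}.
\end{aligned}
$$

For a labeling $\lambda$, let $\operatorname{cov}_\lambda(\omega)$ be the number of variables $v$ with $\omega\in X(v,\lambda(v))$. If $c$ joins $a$ to $b$, then

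$$
\operatorname{cov}_\lambda(c,z)=z_{\pi_c(\lambda(a))}+1-z_{\lambda(b)}.\tag{1}
$$

**Lemma 2.** *The following statements hold.*

1. *Every labeling $\lambda$ has $\sum_{\omega\in\Omega}\operatorname{cov}_\lambda(\omega)=|\Omega|$.*
2. *If $\lambda$ satisfies all constraints, then $\operatorname{cov}_\lambda(\omega)=1$ for all $\omega$.*
3. *Let $R$ be a positive integer and let the instance be $1/(2R^2)$-sound. For any labelings $\lambda_1,\dots,\lambda_r$ with $r\le R$, at least a $2^{-2R-1}$ fraction of the elements $\omega$ have $\operatorname{cov}_{\lambda_i}(\omega)=0$ for all $i$.*

*Proof.* For fixed $c$, the average of (1) over $z$ is $1$. If $\lambda$ satisfies $c$, then (1) equals $1$ for every $z$. This proves the first two statements.

For the third, call a constraint $c$ between $a$ and $b$ *matched* if $\pi_c(\lambda_i(a))=\lambda_j(b)$ for some $i,j$. In that case, $c$ is satisfied by the labeling that follows $\lambda_i$ on $A$ and $\lambda_j$ on $B$. There are at most $R^2$ such labelings, so at most half of the constraints are matched.

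If $c$ is not matched, the sets $\{\pi_c(\lambda_i(a))\mid i\le r\}$ and $\{\lambda_j(b)\mid j\le r\}$ are disjoint. At least a $2^{-2R}$ fraction of the vectors $z$ are $0$ on the first set and $1$ on the second. For these vectors, (1) vanishes for every $\lambda_i$. ∎

We now nest this set system to a constant depth $h$. Let $d=|\Omega|^h$ and fix a bijection $\iota\colon\Omega^h\to\{0,\dots,d-1\}$. For each word $w$ over $\Omega$ of length at most $h$, we define a two-terminal series-parallel graph $G_w$.

If $w$ has length $h$, then $G_w$ is a *delay gadget*. It consists of two parallel edges with transit times $0$ and $2^{\iota(w)}$.

If $w$ is shorter, then $G_w$ is a *labeling gadget*, built as follows.

- $G_w$ is the series composition of one block for each variable $v$.
- The block of $v$ is the parallel composition of one branch for each $\sigma\in\Sigma$.
- The branch of $\sigma$ is the series composition of new copies of $G_{w\omega}$, one for each $\omega\in X(v,\sigma)$.

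Let $G^*$ be the graph belonging to the empty word. Lemma 2(1), applied to the constant labelings, gives $\sum_{v,\sigma}|X(v,\sigma)|=|\Sigma||\Omega|$. Hence $G^*$ has $2|\Sigma|^hd$ edges.

For a path $P$ from the entry to the exit of $G^*$, let $Z_P(w)$ be the number of copies of $G_w$ that $P$ traverses. Each traversal of a labeling gadget chooses one branch per variable, and thus a labeling. If $\lambda_1,\dots,\lambda_{Z_P(w)}$ are the labelings chosen in the copies of $G_w$, then

$$
Z_P(w\omega)=\sum_{i=1}^{Z_P(w)}\operatorname{cov}_{\lambda_i}(\omega).\tag{2}
$$

A path can choose different labelings in different copies of $G_w$, and together these may cover all of $\Omega$. The next lemma shows that a path cannot afford this for many words $w$.

**Lemma 3.** *Every path $P$ through $G^*$ traverses exactly $d$ delay gadgets. If the instance is satisfiable, some path has $Z_P(w)=1$ for all $w\in\Omega^h$. If it is $1/(2R^2)$-sound, every path satisfies*

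$$
\bigl|\{w\in\Omega^h\mid Z_P(w)>0\}\bigr|\le\Bigl(\frac1R+\bigl(1-2^{-2R-1}\bigr)^h\Bigr)d.
$$

*Proof.* The empty word has $Z_P=1$. By (2), Lemma 2(1) and induction,

$$
\sum_{w\in\Omega^i}Z_P(w)=|\Omega|^i\qquad\text{for }0\le i\le h.\tag{3}
$$

For $i=h$, this is the first claim. For the second, use a satisfying labeling in every traversed labeling gadget and apply (2) and Lemma 2(2).

For the third claim, let $\xi=2^{-2R-1}$, and let $q_i$ be the fraction of words $w\in\Omega^i$ with $Z_P(w)>0$. Fix $i<h$. By (3), at most a $1/R$ fraction of the words of length $i$ have $Z_P(w)>R$. Thus at least a $q_i-1/R$ fraction have $1\le Z_P(w)\le R$. For each of the latter words, (2) and Lemma 2(3) give $Z_P(w\omega)=0$ for at least a $\xi$ fraction of the elements $\omega$. Moreover, $Z_P(w)=0$ implies $Z_P(w\omega)=0$ for all $\omega$. Therefore

$$
q_{i+1}\le q_i-\xi\Bigl(q_i-\frac1R\Bigr),\qquad\text{that is,}\qquad q_{i+1}-\frac1R\le(1-\xi)\Bigl(q_i-\frac1R\Bigr).
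$$

Since $q_0=1$, we obtain $q_h\le 1/R+(1-\xi)^h$. ∎

### 3.3 The Lower Bound

Lemma 3 restricts each path separately, whereas a flow may combine exponentially many paths. It remains to show that all paths together have few distinct transit times.

**Theorem 2.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\mathrm{OPT}=T$ from $\mathrm{OPT}\le T^\varepsilon$ in networks with one capacity change. This holds even for acyclic series-parallel networks with $U=T$ and $O(\log T)$ edges, whose transit times are $0$ or powers of two below $T$.*

*Proof.* Let $\operatorname{Ent}$ denote the binary entropy function. Choose $\delta\in(0,1/2)$ with $2\operatorname{Ent}(\delta)\le\varepsilon$. Let $R=\lceil2/\delta\rceil$ and choose $h$ with $(1-2^{-2R-1})^h\le\delta/2$. Apply Theorem 1 with $\gamma=1/(2R^2)$. Then $h$ and $\Sigma$ depend only on $\varepsilon$.

Given a label cover instance, we construct $N(G^*,T)$ with $T=2^d$. The number $d=(|C|2^{|\Sigma|})^h$ is polynomial in the size of the instance. The network has $O(d)$ edges and its numbers have $O(d)$ bits. Thus it has the stated form and can be built in polynomial time.

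If the instance is satisfiable, Lemma 3 gives a path that traverses exactly one delay gadget for each of $2^0,\dots,2^{d-1}$. Varying the edges used in these gadgets yields every transit time in $\{0,\dots,T-1\}$. By Lemma 1, $\mathrm{OPT}=T$.

Now let the instance be $\gamma$-sound. The transit time of a path is $\sum_{w\in\Omega^h}c_w2^{\iota(w)}$, where $c_w$ counts its edges of transit time $2^{\iota(w)}$. By Lemma 3, $\sum_wc_w\le d$ and at most $\delta d$ of the $c_w$ are non-zero. A vector $(c_w)$ with $j$ non-zero entries is determined by its support and by the partial sums of these entries. The partial sums form a $j$-element subset of $\{1,\dots,d\}$. Hence the number of distinct transit times of all paths through $G^*$ is at most

$$
\sum_{j\le\delta d}\binom dj^2\le\Bigl(\sum_{j\le\delta d}\binom dj\Bigr)^2\le2^{2\operatorname{Ent}(\delta)d}\le T^\varepsilon.\tag{4}
$$

By Lemma 1, $\mathrm{OPT}\le T^\varepsilon$. ∎

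**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. For acyclic series-parallel networks with one capacity change, no polynomial-time algorithm has ratio $\max\{T,U\}^{1-\varepsilon}$, for any fixed $\varepsilon\in(0,1)$. There is also a constant $c>0$ such that none has ratio $2^{cm}$ or $2^{c\sqrt n}$. This holds both for a capacity decrease and for a capacity increase. It also holds for constant capacities and one transit time change.*

*Proof.* Use Theorem 2 with $\varepsilon/2$. If $\mathrm{OPT}=T$, an algorithm with ratio $T^{1-\varepsilon}$ returns at least $T^\varepsilon>T^{\varepsilon/2}$, so it distinguishes the two cases. Now fix $\varepsilon=1/2$. The instances have $m=O(\log T)$ and $n=O(\log^2T)$, so $2^{cm}$ and $2^{c\sqrt n}$ are at most $T^{1/2}$ for small enough $c$.

Time reversal turns the decrease into an increase. For the last claim we follow [3]: keep the capacity of $(s,x)$ constant and raise its transit time to $T$ at time $1$. ∎

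The bound (4) also counts transit times beyond the horizon. Relaxing the horizon as in [7] therefore does not help, even in combination with other relaxations.

**Corollary 2.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following cases for networks with one capacity change.*

- *There is a flow of value $T$.*
- *There is no flow of value $T$ even if the horizon is extended arbitrarily, all capacities are multiplied by $\alpha$, and the change is postponed by $\beta$, for any integers $\alpha\ge1$ and $\beta\ge0$ with $\alpha(\beta+1)\le T^{1-\varepsilon}$.*

*Proof.* Use the reduction of Theorem 2 with $\varepsilon/2$ and consider a sound instance. In the relaxed network, routes have $\beta+1$ possible departure times. By (4), they enter $(y,t)$ at no more than $(\beta+1)T^{\varepsilon/2}$ distinct times. The flow value is thus at most $\alpha(\beta+1)T^{\varepsilon/2}<T$. ∎

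The construction also does not rely on parallel edges or on transit times of different magnitudes.

**Corollary 3.** *For every fixed $\varepsilon\in(0,1)$, the ratio $T^{1-\varepsilon}$ is NP-hard to achieve with one capacity change, even in simple series-parallel networks whose transit times are positive and within a factor $1+\varepsilon$ of each other.*

*Proof.* Take a network from Theorem 2 with parameter $\varepsilon/2$ and number its vertices in topological order. Subdivide each edge from vertex $i$ to vertex $j$ into $2(j-i)$ edges. The first keeps the original data, and the others get transit time $0$ and capacity $T$. The graph is now simple, and all paths from $s$ to a vertex $v$ have the same number $k(v)$ of edges.

Add $M=\lceil T/\varepsilon\rceil$ to every transit time and $k(t)M$ to the horizon. Every route is delayed at $v$ by the same amount $k(v)M$, so $\mathrm{OPT}$ does not change. All transit times lie in $[M,(1+\varepsilon)M]$. The new horizon is $T'=O(T\log T)$, so the gap $T^{1-\varepsilon/2}$ exceeds $(T')^{1-\varepsilon}$ for large $T$. ∎

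With cycles, a constant number of edges can offer exponentially many delays. This strengthens the bound in terms of $n$.

**Corollary 4.** *For every fixed $\varepsilon\in(0,1)$, the ratio $2^{n^{1-\varepsilon}}$ is NP-hard to achieve in networks with one capacity change that may contain cycles.*

*Proof.* Build $G^*$ as in the proof of Theorem 2, with $\delta=1/4$. Let $b=4+d^{\lceil1/\varepsilon\rceil}$ and $L=2^b$, so that $L\ge16d$. Replace each copy of a delay gadget $G_w$ by a path of two edges with transit time $0$. At its middle vertex, attach a loop with transit time $L^d+L^{\iota(w)}$. Consider the counting network with horizon $T=dL^{d+1}$.

If the instance is satisfiable, a walk can use the loop of each $w$ any number $c_w\in\{0,\dots,L-1\}$ of times. The resulting transit times are distinct modulo $L^d$, and they are smaller than $d(L-1)L^d+L^d\le T$. Thus $\mathrm{OPT}\ge L^d$.

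If the instance is sound, a walk with transit time below $T$ makes fewer than $dL$ loop traversals, and these belong to at most $d/4$ words. Thus

$$
\mathrm{OPT}\le2^d(dL)^{d/4}=(16dL)^{d/4}\le L^{d/2}.
$$

The gap is $2^{bd/2}$. Since $n=O(bd^2)$ and $b^\varepsilon\ge d$, we have $n^{1-\varepsilon}=o(bd)$. ∎

## 4 Matching Upper Bounds

We first show that a single path essentially attains the ratios of Section 3 for one capacity change. Afterwards, we show that the large capacities in Theorem 2 cannot be avoided.

Both results use a normal form. Call a network *monotone* if its capacities are all non-increasing or all non-decreasing in time. Every network with one capacity change is monotone. By time reversal, we may assume that the capacities are non-increasing.

Splitting edges into parallel edges then gives a *deadline network*. Here each edge has a constant integer capacity $1\le u_e\le U$ and an integer deadline $0\le D_e\le T$. The timed edge $(e,\Theta)$ exists exactly for $0\le\Theta<D_e$, so the deadlines also account for the horizon. Each capacity change adds at most one edge.

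The *slack* of a walk $P=(e_1,\dots,e_k)$ is $\operatorname{sl}(P)=\min_i(D_{e_i}-o_i)$. The walk can be started at time $\Theta\ge0$ exactly if $\Theta<\operatorname{sl}(P)$. Removing a cycle does not decrease the slack, and $\operatorname{sl}(eP)=\min\{D_e,\operatorname{sl}(P)-\tau_e\}$. Hence a Bellman–Ford computation finds, for every vertex $v\ne t$ that can reach $t$, a simple $v$–$t$ path $P_v$ of maximum slack.

Let $W=\operatorname{sl}(P_s)$. If $P_s$ does not exist or $W\le0$, then $\mathrm{OPT}=0$. Otherwise $P_s$ can be used at $W$ departure times, and every route departs before time $W$. A deadline network with $m$ edges therefore satisfies

$$
W\le\mathrm{OPT}\le mUW.\tag{5}
$$

### 4.1 Flows Along a Single Path

**Theorem 3.** *For networks with one capacity change, a flow along a single path with value at least $\mathrm{OPT}/((m+1)\min\{T,U\})$ can be found in polynomial time. In acyclic networks, the same flow also achieves the ratios $(m+1)2^m$ and $2^{O(\sqrt n)}$.*

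*Proof.* Pass to the deadline network, which has at most $m+1$ edges, and assume $\mathrm{OPT}>0$. Let $u(P)$ be the smallest capacity on $P$. Sending flow at rate $u(P)$ into a simple $s$–$t$ path $P$ during $[0,\operatorname{sl}(P))$ gives the value $u(P)\operatorname{sl}(P)$. Let $F$ be the maximum of this value. We find it by maximizing the slack among the edges of capacity at least $u$, for each capacity $u$ that occurs.

Since $F\ge W$, inequality (5) gives $\mathrm{OPT}\le(m+1)UF$.

For the other bounds, note that $u(P)\operatorname{sl}(P)\le F$ also holds for the walk of every route, as cycles can be removed. Take an optimal packing. Assign each route to a pair $(e,o)$, where $e$ is an edge of smallest capacity on its walk and $o$ is an offset at which it occurs. Let $S$ be the largest slack among the walks assigned to $(e,o)$. All routes of this pair use one of the timed edges $(e,o),\dots,(e,o+S-1)$, so their total weight is at most $u_eS\le F$. Thus $\mathrm{OPT}\le(m+1)\Lambda F$, where $\Lambda$ is the number of possible offsets.

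We always have $\Lambda\le T$. In an acyclic network, each offset is a subset sum of the $m$ original transit times, so $\Lambda\le2^m$. Moreover, at most $\sqrt n$ transit times are $2^{\sqrt n}$ or larger, and the others sum to at most $m2^{\sqrt n}$. Hence $\Lambda\le2^{\sqrt n}(m2^{\sqrt n}+1)$. ∎

Together with Corollary 1, this determines the best polynomial-time ratio for acyclic networks with one capacity change as $2^{\Theta(\sqrt n)}$, unless $\mathrm P=\mathrm{NP}$. For general networks, $(m+1)T=2^{O(n)}$ matches Corollary 4 up to the $\varepsilon$ in the exponent.

### 4.2 Small Capacities

Our approximation scheme has three steps. We restrict attention to routes with few edges, coarsen time until the flow value is polynomial, and finally identify times modulo a small prime. The last step is needed because the horizon can remain exponential after coarsening.

In the following three lemmas, $m$ is the number of edges of the deadline network. Let $\varepsilon\le1/8$ be the reciprocal of a positive integer, and let $H=mU/\varepsilon^2+m$. A route is *short* if it has at most $H$ edges.

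**Lemma 4.** *Every deadline network has a packing of short routes with value at least $(1-2\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $F$ be the largest value of such a packing. By linear programming duality, there are lengths $y(e,\Theta)\ge0$ on the timed edges with cost $\sum u_ey(e,\Theta)=F$, such that every short route has length at least $1$. As $u_e\ge1$, all lengths together sum to at most $F$.

Call a pair $(v,\Theta)$ with $0\le\Theta<\operatorname{sl}(P_v)$ *busy* if $P_v$, started at time $\Theta$, has length greater than $\varepsilon$. Since $P_v$ is simple, different starting times use disjoint sets of timed edges. Each vertex is therefore busy at no more than $F/\varepsilon$ times.

Let $\eta=\varepsilon^2/(mU)$. Obtain $y'$ from $y/(1-\varepsilon)$ by adding $\eta$ to every timed edge that leaves a busy pair. The cost of $y'$ is at most

$$
\frac F{1-\varepsilon}+\eta\,mU\frac F\varepsilon=\Bigl(\frac1{1-\varepsilon}+\varepsilon\Bigr)F\le\frac F{1-2\varepsilon}.
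$$

By weak duality, it suffices to show that every route has $y'$-length at least $1$. This is clear for short routes. It is also clear if the first $1/\eta$ edges of the route all leave busy pairs.

Any other route reaches a pair $(v,\Theta)$ with $v\neq t$ that is not busy after fewer than $1/\eta$ edges. The rest of the route shows that $\Theta<\operatorname{sl}(P_v)$. Replacing this rest by $P_v$ gives a short route, in which $P_v$ has $y$-length at most $\varepsilon$. The part before $(v,\Theta)$ thus has $y$-length at least $1-\varepsilon$, and hence $y'$-length at least $1$. ∎

On short routes, rounding errors stay small. This lets us apply the averaging technique of Fleischer and Skutella [7].

**Lemma 5.** *Let $N$ and $\tilde N$ be deadline networks with the same graph and capacities. Suppose that corresponding transit times and deadlines differ by at most an integer $\Delta\ge1$. Then*

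$$
\mathrm{OPT}(\tilde N)\ge(1-3\varepsilon)\mathrm{OPT}(N)-3mUH\Delta/\varepsilon.
$$

*Proof.* Let $\rho=2H\Delta/\varepsilon$ and take the packing of Lemma 4 in $N$. Delete all routes that use a timed edge $(e,\Theta)$ with $\Theta\ge D_e-\rho-H\Delta$. This loses weight at most $mU(\rho+H\Delta)\le3mUH\Delta/\varepsilon$. Replace each remaining route $(P,\Theta)$ of weight $g$ by the routes $(P,\Theta+j)$ in $\tilde N$, for $0\le j<\rho$, each with weight $g/(\rho+2H\Delta)$.

Suppose the old route enters its $i$-th edge $e$ at time $\Theta_i$. The new routes enter it at the times $\Theta_i+j+r$, where $|r|\le(H-1)\Delta$ and $r$ does not depend on $j$. These times are smaller than $D_e-\Delta$, so the deadlines of $\tilde N$ are met.

This traversal contributes to a given timed edge $(e,\Theta')$ for at most one $j$, and only if $\Theta'-\rho-H\Delta<\Theta_i\le\Theta'+H\Delta$. The old load of $e$ over these $\rho+2H\Delta$ times is at most $(\rho+2H\Delta)u_e$. Hence the new load of $(e,\Theta')$ is at most $u_e$.

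The replacement multiplies the value by $\rho/(\rho+2H\Delta)\ge1-\varepsilon$, which gives the claim. ∎

**Lemma 6.** *Given a deadline network and an integer $K\ge\mathrm{OPT}$, a packing of value at least $(1-7\varepsilon)\mathrm{OPT}$ can be found in time polynomial in $n$, $U$, $K$ and $1/\varepsilon$.*

*Proof.* Assume $\mathrm{OPT}>0$. For a prime $p$, a *class* consists of all timed edges $(e,\Theta)$ with the same edge $e$ and the same residue of $\Theta$ modulo $p$. Its capacity is $u_e$. Let $F_p\le\mathrm{OPT}$ be the largest value of a packing of short routes in which the total load of each class is at most its capacity. We show that $F_p$ is large for some small prime, and that it can be approximated.

*Choosing the prime.* Take the packing of Lemma 4. Its loads sum to at most $KH$. Choose $p$ uniformly among the first $Q=KH^2\lceil\log_2(2T)\rceil/\varepsilon^2$ primes. Two distinct times in $[0,T)$ are congruent modulo at most $\log_2T$ primes. For a fixed timed edge, the expected load on the other members of its class is therefore at most $KH\log_2T/Q\le\varepsilon^2/H$.

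Call the timed edge *crowded* if this load exceeds $\varepsilon$. By Markov's inequality, this has probability at most $\varepsilon/H$. So a short route contains a crowded timed edge with probability at most $\varepsilon$. For some $p$, deleting all such routes loses at most an $\varepsilon$ fraction of the value. Each class that still has load contains a timed edge that is not crowded, so its load is at most $u_e+\varepsilon\le(1+\varepsilon)u_e$. Dividing all weights by $1+\varepsilon$ shows that $F_p\ge(1-4\varepsilon)\mathrm{OPT}$.

We try all $Q$ primes, each of which is polynomially bounded. It remains to find a packing of value at least $(1-3\varepsilon)F_p$ for a given $p$.

*Finding a cheap route.* Given positive lengths on the $M=mp$ classes, we find a short route of length at most $1+\varepsilon$ times the minimum, by rounding as in [12]. Try all $M$ candidates for the largest class length $y^*$ on an optimal route, and round all lengths up to multiples of the unit $\varepsilon y^*/H$. For the correct candidate, the optimal route becomes longer by at most $\varepsilon y^*$, and its length is at most $H^2/\varepsilon$ units.

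A dynamic program stores the earliest arrival time for each combination of vertex, residue modulo $p$, number of edges up to $H$, and rounded length up to $H^2/\varepsilon$ units. It starts at $s$ with the times $0,\dots,p-1$ and only uses edges before their deadlines. Keeping the earliest arrival suffices, since an earlier arrival with the same residue permits the same continuations at the same length. We return the route of smallest true length among those found.

*Packing the routes.* We use the multiplicative weights method of Garg and Könemann [10]. Give each class $r$, with capacity $u_r$, the initial price $\phi_r=1$, and let $\Phi=\sum_r\phi_r$. Repeat the following steps $k=HK\lceil\log_2M\rceil/\varepsilon^2$ times.

1. Find a cheap route as above for the lengths $\phi_r/u_r$, and add $1/H$ to its weight.
2. For each class $r$, multiply $\phi_r$ by $1+\varepsilon a_r/(Hu_r)$, where $a_r\le H$ is the number of times that the route uses $r$.

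By weak duality, the minimum length of a short route is at most $\Phi/F_p$. Each iteration thus multiplies $\Phi$ by at most $1+\varepsilon(1+\varepsilon)/(HF_p)$. Let $\kappa$ be the largest ratio of load to capacity over all classes at the end. Since $1+\varepsilon z\ge(1+\varepsilon)^z$ for $z\in[0,1]$, we have $(1+\varepsilon)^\kappa\le\Phi$. Using $F_p\le K$, we get

$$
\kappa\ln(1+\varepsilon)\le\ln M+\frac{k\varepsilon(1+\varepsilon)}{HF_p}\le\frac{k\varepsilon(1+2\varepsilon)}{HF_p}.
$$

Dividing all weights by $\kappa$ gives a packing of value

$$
\frac k{H\kappa}\ge\frac{\ln(1+\varepsilon)}{\varepsilon(1+2\varepsilon)}F_p\ge(1-3\varepsilon)F_p.\qquad∎
$$

**Theorem 4.** *The maximum flow value of a monotone network can be approximated with ratio $1+\varepsilon$ in time polynomial in $n$, $U$ and $1/\varepsilon$. In particular, this holds for networks with one capacity change.*

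*Proof.* Pass to the deadline network $N$ and assume $\mathrm{OPT}(N)>0$. With $m$, $\varepsilon$ and $H$ as in the lemmas, let

$$
\Delta=\Bigl\lfloor\frac{\varepsilon^2W}{3mUH}\Bigr\rfloor\qquad\text{and}\qquad K=\frac{12m^2U^2H}{\varepsilon^2}.
$$

If $\Delta=0$, then $\mathrm{OPT}(N)\le K$ by (5), and Lemma 6 applies directly.

Otherwise, obtain $\tilde N$ by rounding all transit times and deadlines down to multiples of $\Delta$. The additive term in Lemma 5 is at most $\varepsilon W\le\varepsilon\,\mathrm{OPT}(N)$. Applying that lemma in both directions gives

$$
(1-4\varepsilon)\mathrm{OPT}(N)\le\mathrm{OPT}(\tilde N)\le\frac{\mathrm{OPT}(N)}{1-4\varepsilon}.
$$

Let $N'$ arise from $\tilde N$ by dividing all transit times and deadlines by $\Delta$. A route in $\tilde N$ stays within one residue modulo $\Delta$, and the timed edges of each residue form a copy of those of $N'$. Thus $\mathrm{OPT}(\tilde N)=\Delta\cdot\mathrm{OPT}(N')$. Since $\Delta\ge\varepsilon^2W/(6mUH)$, inequality (5) yields $\mathrm{OPT}(N')\le2mUW/\Delta\le K$.

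Apply Lemma 6 to $N'$ and multiply the resulting value by $(1-4\varepsilon)\Delta$. The product lies between $(1-15\varepsilon)\mathrm{OPT}(N)$ and $\mathrm{OPT}(N)$. Decreasing $\varepsilon$ by a constant factor completes the proof. ∎

This lets us remove the factor $m+1$ from Theorem 3. The threshold exponent in Corollary 1 is therefore exactly $1$ for a capacity change.

**Corollary 5.** *For every fixed $\varepsilon>0$, networks with one capacity change admit a polynomial-time algorithm with ratio $2\min\{T,U\}^{1+\varepsilon}$.*

*Proof.* If $\min\{T,U\}^\varepsilon\ge m+1$, use Theorem 3. Otherwise $T$ or $U$ is smaller than $(m+1)^{1/\varepsilon}$. In the first case, compute a maximum flow in the time-expanded network. In the second, use Theorem 4 with ratio $2$. ∎

Finally, Theorem 4 cannot be made exact unless $\mathrm P=\mathrm{NP}$. The reduction in [3, Theorem 2] uses capacities that are exponentially far apart, but the following variant of it does not.

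**Theorem 5.** *Computing $\mathrm{OPT}$ exactly is NP-hard for acyclic networks with one capacity change and $U=2$.*

*Proof.* Take a subset sum instance with positive integers $b_1,\dots,b_k$ and target $L\ge2$, and let $T=2L$. For $i=1,\dots,k$, join $x_{i-1}$ to $x_i$ by two edges with transit times $0$ and $b_i$. Add the edges $(s,a)$, $(a,x_0)$ and $(x_k,t)$ with transit time $0$, the edge $(a,x_k)$ with transit time $L-1$, and the edge $(x_0,t)$ with transit time $L+1$. The edge $(s,a)$ has capacity $2$ during $[0,L)$ and capacity $0$ afterwards. All other capacities are $1$.

A packing of value $2L$ saturates both edges leaving $a$ at the times $0,\dots,L-1$. The flow on $(a,x_k)$ then fills $(x_k,t)$ at the times $L-1,\dots,2L-2$. The unit that reaches $x_0$ at time $L-1$ is too late for $(x_0,t)$. It must therefore reach $x_k$ at time $2L-1$, so some subset of the $b_i$ sums to $L$.

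Conversely, such a subset gives a route for this unit. Sending the $L-1$ earlier units at $x_0$ along $(x_0,t)$, and $L$ units along $(a,x_k)$, completes a packing of value $2L$. ∎
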